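# Monotonicity in the Syndrome Weight for Regular Low-Density Parity-Check Codes of Even Check Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-density parity-check (LDPC) codes on asymmetric channels and channels with memory are studied either as linear codes or as random cosets. This paper compares the two. For the $(l,r)$-regular ensemble of length $N$ with even $r>l\ge2$ and any binary-input finite-output channel, the expected conditional entropy is shown to be nondecreasing in the syndrome weight, up to $o(N)$. Here the syndromes are fixed in advance and their weights have the same parity. For $l\ge3$, the increase is strict wherever the entropy per bit is positive, on every asymmetric memoryless channel and on a class of finite-state Markov channels. On the Z-channel, for example, the linear code then has a strictly larger MAP threshold than a random coset. For odd $r>l\ge3$, the order can be reversed.

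## 1 Introduction

A parity-check matrix $H$ defines a code $\{x:Hx=b\}$ for each syndrome $b$. These cosets are equivalent on a symmetric memoryless channel, but need not be on other channels. Kavčić et al. [1] analyze intersymbol-interference channels with a random syndrome, which amounts to scrambling the input. The replica analyses of Neri et al. [2], Neri and Skantzos [3], and Mori and Tanaka [4] use the linear code $b=0$, the last for general Markov channels. The closest earlier comparison is due to Wang et al. [5]. They prove that, on memoryless channels, the density evolutions of belief propagation (BP) for the two choices approach each other as the check degree grows. At fixed degrees they observe differences of both signs numerically, without proof. On the Z-channel, their BP thresholds for linear and coset codes are 0.4540 and 0.4527 for the $(3,4)$ ensemble, but 0.5888 and 0.5908 for an ensemble with check degrees 3 and 4.

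In this paper, we ask which syndrome is best under maximum a posteriori (MAP) decoding. For regular ensembles of even check degree, we show that zero asymptotically minimizes the expected conditional entropy among syndromes of even weight, whatever the memory of the channel (Theorem 4). For variable degree at least 3, we show that the advantage is strict on asymmetric memoryless channels and on skewed finite-state Markov channels, and that it moves the MAP threshold (Theorem 7, Corollary 8). The syndrome is always fixed before the graph is drawn, and no claim is made about BP thresholds.

The proofs need no formula for the entropy itself. They use the multi-overlap expansion of the interpolation method [6], [7], whose signs alternate for ferromagnetic couplings as in [8]. On symmetric channels only the even terms are needed [7], whereas a change of syndrome isolates the odd terms. We also borrow the devices of deleting checks to create free sockets, as in [9], and of revealing a few bits to remove correlations [10].

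## 2 General channel

### 2.1 Coset codes and the dependencies among checks

Fix $2\le l<r$. There are $N$ variable nodes with $l$ sockets each and $M=Nl/r$ check nodes with $r$ sockets each, joined by a uniformly random bijection. Let $T_a$ be the set of variable sockets joined to check $a$, and let $T_A=\bigcup_{a\in A}T_a$. For a set $T$ of variable sockets and $x\in\mathbb F_2^N$, let $\chi_T(x)$ be the product of $(-1)^{x_i}$ over the sockets in $T$, where $i$ is the owner of the socket. For $0\le j\le m\le M$, define
$$C(m,j):=\{x:\ \chi_{T_a}(x)=-1\text{ for }a\le j,\quad \chi_{T_a}(x)=1\text{ for }j<a\le m\}.$$
The checks are exchangeable, so $C(M,j)$ represents every fixed syndrome of weight $j$. It is contained in $\Pi_j:=\{x:l|x|\equiv j \bmod 2\}$. We call $j$ *admissible* if $\Pi_j\neq\emptyset$, that is, if $l$ is odd or $j$ is even.

In this section, a channel is any stochastic matrix $W(y\mid x)$ from $\mathbb F_2^N$ to a finite set. This includes the general Markov channels of [4]. Let $\mathcal H(C)$ be $H(X\mid Y)$ in nats for $X$ uniform on $C$. Quantities attached to an empty set are taken to be zero. The objects of study are
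$$F(j):=\mathbb E\,\mathcal H(C(M,j)),\qquad G_m(j):=\mathbb E\,\mathcal H(C(m,j)).$$
The error terms of this section are uniform in $j$ and in the channel.

From now on, $m=M-K$ with $K=N/\log N+O(1)$. The $n=Kr$ variable sockets outside $T_1,\dots,T_m$ are called *free*. A set $T$ is *trivial* if $\chi_T=1$ on $\Pi_0$. Equivalently, $T$ or its complement meets every variable node an even number of times.

**Lemma 1.**

(i) The expected number of $A$ with $\emptyset\ne A\subsetneq[M]$ and $T_A$ trivial is $o(1)$.

(ii) Fix $d\ge1$, and let $\Delta$ be a uniform $d$-set of free sockets. The probability that $\Delta\cup T_A$ is trivial for some $A\subseteq[m]$ is $O(N^{-d/2})$.

(iii) If $l\ge3$, there is $\gamma=\gamma(l,r)>0$ such that the expected number of words of weight at most $\gamma N$ in $C(m,0)$ is $O(2^n)$.

*Proof.* Let $p(t)$ be the probability that a uniform $t$-set of sockets meets every variable node evenly, and let $h$ be the binary entropy function. The number of such sets is at most $z^{-t}\cosh(lz)^N\le z^{-t}e^{Nl^2z^2/2}$, where we take $z^2=t/(Nl^2)$. It is also at most $e^{N(l-1)h(t/Nl)}$, by subadditivity of entropy, since $l-1$ sockets of each node determine the last. Dividing by $\binom{Nl}{t}$ gives
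$$p(t)\le(et/N)^{t/2},\qquad p(t)\le(Nl+1)e^{-Nh(t/Nl)}.\tag{1}$$
A uniform $t$-set is trivial with probability at most $p(t)+p(Nl-t)$. If $t'=\min(t,Nl-t)<N$, this probability equals $p(t')$.

We sum over $A$ of size $s$, with $t=sr+d$ and with $d=0$ in (i). Let $\beta>0$ be small. For $\beta M\le s\le(1-\beta)M$, the second bound in (1) gives an exponentially small total, since $M<N$. For $s<\beta M$ and for $s'=M-s<\beta M$, the first bound gives the terms
$$cN^{-d/2}(cs/N)^{(r/2-1)s}\quad\text{and}\quad cN^{d/2}(cs'/N)^{(r/2-1)s'},$$
respectively, where $c=c(l,r,d)$. In (i) we have $s,s'\ge1$, and in (ii) we have $s'\ge K$. Both claims follow.

For (iii), exchange the roles of variables and checks in the first bound. A word of weight $w$ lies in $C(m,0)$ with probability at most $2^n(elw/M)^{lw/2}$. Multiplying by $\binom Nw$ gives at most $2^n(cw/N)^{(l/2-1)w}$, and we sum over $w\le\gamma N$. ∎

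Let $\mathcal E$ be the event that no set $A$ as in (i) exists. Let $\kappa_d(x)$ be the average of $\chi_\Delta(x)$ over all $d$-sets $\Delta$ of free sockets. If $X$ is uniform on $C(m,j)$, or on its intersection with some $\Pi_{j'}$, then for fixed $d$,
$$\mathbb E\,\kappa_d(X)^2=O(n^{-d}).\tag{2}$$
Indeed, $\chi_\Delta(X)$ has mean zero unless some $\Delta\cup T_A$ is trivial. Two independent $d$-sets share $k$ sockets with probability $O(n^{-k})$, and (ii) applies to their symmetric difference when it is nonempty.

### 2.2 Interpolation analysis

For $x\in C$, put
$$Z_C(y):=\sum_{x'\in C}W(y\mid x'),\qquad g_C(x):=\sum_yW(y\mid x)\log\frac{Z_C(y)}{W(y\mid x)}.$$
The mean of $g_C$ over $C$ is $\mathcal H(C)$, and $0\le g_C\le N\log2$ by Jensen's inequality. We first show that the last $K$ checks can be deleted.

**Lemma 2.** For admissible $j$,
$$F(j)=\mathbb E\,\mathcal H\big(C(m,\min(j,m))\cap\Pi_j\big)+o(N).$$

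*Proof.* Write $C=C(M,j)$, and let $D\supseteq C$ be the set on the right. On $\mathcal E$, we have $|D|=2^{K-1}|C|>0$. The mean of $g_D$ over $C$ exceeds $\mathcal H(C)$ by the mean of $\log(Z_D(Y)/Z_C(Y))$, which lies in $[0,\log(|D|/|C|)]$ by Jensen's inequality. Off $\mathcal E$, the ratio $2^{K-1}|C|/|D|$ is at most the number of sets counted in Lemma 1(i). Hence, for $X$ uniform on $D$,
$$F(j)=\mathbb E[\rho(X)g_D(X)]+o(N),\qquad \mathbb E\rho(X)=1+o(1),$$
where $\rho(x):=2^{K-1}\Pr(x\in C\mid T_1,\dots,T_m)$. It suffices to show that $\rho(X)\to1$ in probability, since the convergence then holds in $L^1$.

Expand the indicators of the last $K$ checks in characters. For $x\in D$, the empty product and the full product each contribute $1/2$ to $\rho(x)$. Thus
$$|\rho(x)-1|\le\sum_{0<s<K}\binom Ks|\kappa_{sr}(x)|.$$
If $w$ free sockets carry the value 1, Parseval's identity for the uniform distribution on words of length $n$ and weight $w$ gives $\sum_t\binom nt\kappa_t(x)^2=2^n/\binom nw$. By the Cauchy–Schwarz inequality and $\binom{Kr}{sr}\ge\binom Ks^r$,
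$$|\rho(x)-1|^2\le\frac{2^n}{\binom nw}\sum_{0<s<K}\binom Ks^{2-r}=\frac{2^n}{\binom nw}\,O(1/K).$$
By (2) with $d=1$, we have $w=n/2+O(\sqrt n)$ in probability. So $2^n/\binom nw=O(\sqrt n)$ in probability, and the right side tends to zero. ∎

Let $X$ be uniform on $C(m,j)$, and let the replicas $X^{(1)},X^{(2)},\dots$ be independent samples from its posterior distribution given $Y$. Define
$$Q_k:=\kappa_1(X^{(1)}+\dots+X^{(k)}),\qquad \Omega_m(j):=2\sum_{k=3,5,\dots}\frac{\mathbb E[Q_k^r]}{k(k-1)}.$$
Thus $Q_k$ is the overlap of $k$ replicas on the free sockets, and $|\Omega_m(j)|\le1$. The following sum rule holds for both parities of $r$.

**Lemma 3.** For $0\le j\le j'\le m+1$,
$$G_{m+1}(j')-G_{m+1}(j)=\sum_{t=j}^{j'-1}\Omega_m(t)+o(N).$$

*Proof.* Let a function $\chi:C\to\{\pm1\}$ split a set $C$ into equal halves $C_\pm$. For $X$ uniform on $C$, put
$$u(y):=\mathbb E[\chi(X)\mid Y=y],\qquad \varphi(u):=\sum_{k=3,5,\dots}\frac{u^k}{k(k-1)}.$$
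With $\Lambda(z)=z\log z$, we have
$$|C|\,\mathcal H(C)=\sum_y\Big[\Lambda(Z_C(y))-\sum_{x\in C}\Lambda(W(y\mid x))\Big].$$
Since $Z_{C_\pm}=Z_C(1\pm u)/2$, the power series of $\Lambda(1+u)$ gives
$$\Lambda(Z_{C_+})-\Lambda(Z_{C_-})=Z_Cu\,\big(1+\log(Z_C/2)\big)-Z_C\,\varphi(u).$$
Sum over $y$, using $Z_Cu=\sum_{x\in C}\chi(x)W(y\mid x)$ and $\sum_{x\in C}\chi(x)=0$. This yields
$$\mathcal H(C_-)-\mathcal H(C_+)=2\,\mathbb E\,\varphi(u(Y))-2\,\mathbb E[\chi(X)g_C(X)].\tag{3}$$

Restrict the expectation defining $G_{m+1}$ to the event that the first $m+1$ checks are linearly independent. This changes each value by $o(N)$. The increment from $t$ to $t+1$ is then the expectation of (3) on this event, with $C=C(m,t)$ and $\chi=\chi_{T_{m+1}}$.

The right side of (3) is always $O(N)$. By Lemma 1(ii), check $m+1$ depends on the first $m$ checks with probability $O(N^{-r/2})$. At a cost of $o(1)$, we may therefore require only the first $m$ checks to be independent. Given these checks, $T_{m+1}$ is a uniform $r$-set of free sockets.

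The last term of (3) then averages to at most $2N\,\mathbb E|\kappa_r(X)|$ in absolute value. This is $O(Nn^{-r/2})=o(1)$ by (2). In the first term, $u^k$ averages to the posterior mean of
$$\kappa_r(X^{(1)}+\dots+X^{(k)})=Q_k^r+O(1/n),\tag{4}$$
uniformly in $k$. Hence each increment equals $\Omega_m(t)+o(1)$. ∎

**Theorem 4.** Let $r$ be even and $2\le l<r$. For every channel and all admissible $j\le j'$ of the same parity,
$$F(j)\le F(j')+o(N).$$

*Proof.* Since $r$ is even, $\Omega_m\ge0$. If $l$ is even, then $\Pi_j=\mathbb F_2^N$, and Lemmas 2 and 3 give the claim.

If $l$ is odd, modify the channel outside $\Pi_j=\Pi_{j'}$ so that it outputs its input in a new alphabet. This does not change $F(j)$ or $F(j')$. On $\mathcal E$, the set $\Pi_j$ contains exactly half of $C(m+1,t)$. Hence $\mathcal H(C(m+1,t)\cap\Pi_j)=2\mathcal H(C(m+1,t))$ for the modified channel, and the same two lemmas apply. ∎

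Suppose that the codeword is scrambled by a uniform word of $\Pi_0$ known to the receiver. On $\mathcal E$, the resulting syndrome is uniform among those of even weight. By Theorem 4, for even $r$ such scrambling cannot lower the asymptotic conditional entropy per bit on any channel.

## 3 Finite-state Markov channel

In this section, $r$ is even and $3\le l<r$. The states $S_1,S_2,\dots$ form an irreducible Markov chain on a finite set $\mathcal S$, independent of the input. Given inputs and states, the outputs are independent with laws $W(\cdot\mid X_i,S_i)$ on a finite set $\mathcal Y$. Memoryless channels are the case $|\mathcal S|=1$. Error terms may now depend on the channel.

For a distribution $\nu$ on $\mathcal S$, let
$$W_\nu(y\mid x):=\sum_s\nu(s)W(y\mid x,s),\qquad B_\nu(\alpha):=\sum_yW_\nu(y\mid0)^\alpha W_\nu(y\mid1)^{1-\alpha}.$$
We call the channel *$(\alpha,\tau)$-skewed*, for $0<\alpha<1$ and $\tau>0$, if
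$$B_\nu(\alpha)-B_\nu(1-\alpha)\ge\tau\quad\text{for all }\nu.\tag{5}$$
The following channels are skewed.

- *Every asymmetric memoryless channel*, meaning one that is not symmetric after outputs with equal likelihood ratios are merged. Indeed, suppose that $B(\alpha)=B(1-\alpha)$ for all $\alpha$. By linear independence of exponentials, the weights $\sqrt{W(y\mid0)W(y\mid1)}$ then define an even measure on the log-likelihood ratios, so the channel is symmetric.
- *Every Markov-modulated binary asymmetric channel* with $W(1\mid0,s)=p_s<q_s=W(0\mid1,s)$ and $p_s+q_s<1$ for all $s$.

To check the second case, note that the crossover probabilities $p,q$ of $W_\nu$ satisfy the same inequalities. For $p>0$, put $a=\log\frac{1-p}q$ and $b=\log\frac{1-q}p$, so that $0<a<b$. Then
$$B_\nu(\tfrac12+\lambda)-B_\nu(\tfrac12-\lambda)=2\sqrt{(1-p)q}\,\sinh\lambda a-2\sqrt{p(1-q)}\,\sinh\lambda b.$$
This vanishes at $\lambda=1/2$, and $\sinh\lambda b/\sinh\lambda a$ is strictly increasing. So the difference is positive at $\lambda=1/4$, as it plainly is for $p=0$. Compactness gives (5).

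Call a variable node *isolated* if all its sockets are free. The number $n_0$ of isolated nodes has mean of order $N/\log^lN$. Isolation events are negatively correlated, so $n_0/\mathbb En_0\to1$ in $L^2$. If $i$ is isolated, intersecting the code with $\Pi_j$ does not affect the law of the other inputs. Erasing $X_i$ and $Y_i$ changes $\mathcal H$ by $O(1)$. Hence Lemma 2 becomes
$$F(j)=G_m(\min(j,m))+o(N).\tag{6}$$
By Lemma 3, Theorem 4 therefore holds here without the parity restriction. Since $|\Omega_m|\le1$, a uniformly random coset has expected conditional entropy $F(j)+o(N)$ with $j=M/2+O(1)$.

For the next two lemmas, we also give the receiver the bits $X_U$, where $U$ contains each position independently with probability $N^{-1/2}$. This changes entropies by $O(\sqrt N)$, and $\Omega_m$ now refers to the augmented channel. Let $\mathrm{err}_m(j)$ be the expected bit-MAP error probability, for the code $C(m,j)$, of the owner of a uniform free socket.

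**Lemma 5.** Assume (5). For every $\epsilon>0$ there is $\eta=\eta(\epsilon,l,r,\alpha,\tau)>0$ such that, for large $N$ and $l\le j\le m-l$,
$$\mathrm{err}_m(j)\ge\epsilon\quad\Longrightarrow\quad\Omega_m(j)+\sum_{j-l<t\le j}\Omega_{m-l+1}(t)\ge\eta.$$

*Proof.* Suppose that the sum is less than $\eta$. We show that $\mathrm{err}_m(j)<\epsilon$ if $\eta$ is small.

*Removing the checks at one node.* Let $i$ own a uniform free socket. With probability $1-o(1)$, $i\notin U$ and the other sockets of $i$ lie in $l-1$ distinct checks among the first $m$. Condition on the indices of these checks, and write them as
$$(-1)^{x_i}\chi_{\Delta_a}(x)=J_a,\qquad a=1,\dots,l-1.$$
Removing them leaves a code $C'$ distributed as $C(m-l+1,t)$, for some $j-l<t\le j$, reweighted by $n_0/\mathbb En_0$. The reweighting is $o(1)$ in total variation. Given the graph of $C'$ and $i$, the $\Delta_a$ are uniform disjoint $(r-1)$-sets of its free sockets not at $i$.

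Transmit a uniform word of $C'$. Let $O$ consist of its graph, $i$, the revealed bits and all outputs except $Y_i$. Let $\langle\cdot\rangle$ be the posterior mean given $O$, and let $\nu$ be the posterior law of $S_i$. The bit $X_i$ is uniform and independent of $O$, $S_i$ and the other inputs.

*Decorrelation.* For a uniform set $\Delta$ of boundedly many free sockets not at $i$, we claim that
$$I(S_i;X_\Delta\mid O,\Delta)=o(1).\tag{7}$$
Let $v$ own one such socket, with law $\pi_v=O(1/n)$. The law of $U\cup\{v\}$ has density $\sqrt N\sum_{v\in U}\pi_v$ with respect to the law of $U$. This density has variance $O(\sqrt N/n)=o(1)$. Iterating, we see that adding the owners of $\Delta$ changes the law of $U$ by $o(1)$ in total variation. It therefore changes the conditional entropy of $S_i$ by $o(1)$, which is (7).

By (7) and Pinsker's inequality, observing $Y_i$ changes the posterior law of $X_\Delta$ by $o(1)$ on average. By (4), $\mathbb E\langle Q_k^r\rangle$ thus agrees up to $o(1)$ with the corresponding term in $\Omega_{m-l+1}(t)$. Using (2) for $k=1$, we get for each fixed odd $k$,
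$$\mathbb E\langle|Q_k|\rangle\le(k^2\eta)^{1/r}+o(1).\tag{8}$$
Let $\mu$ be the posterior mean of $(-1)^{X_i}$ for the original code $C(m,j)$. For that code, $\mathbb E\mu^k=\mathbb EQ_k$. So the right side of (8) also bounds $|\mathbb E\mu^k|$ for odd $k$.

*Restoring the checks.* Put
$$\Phi_\pm:=\prod_a\big(1\pm J_a\chi_{\Delta_a}(X)\big),\qquad \beta(\alpha):=\langle\Phi_+\rangle^\alpha\langle\Phi_-\rangle^{1-\alpha}.$$
On $\mathcal E$, the uniform law on $C(m,j)$ has density $\Phi_+$ or $\Phi_-$ with respect to that on $C'$, according as $X_i=0$ or $1$. Bayes' rule and then (7) give
$$\begin{aligned}\mathbb E(1+\mu)^\alpha(1-\mu)^{1-\alpha}&=\mathbb E\sum_y\langle\Phi_+W(y\mid0,S_i)\rangle^\alpha\langle\Phi_-W(y\mid1,S_i)\rangle^{1-\alpha}+o(1)\\&=\mathbb E[B_\nu(\alpha)\beta(\alpha)]+o(1).\end{aligned}$$
A decoder that ignores $Y_i$ shows that
$$2\,\mathrm{err}_m(j)\le\mathbb E\min(\langle\Phi_+\rangle,\langle\Phi_-\rangle)+o(1)\le\mathbb E\beta(\alpha)+o(1).$$
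Let $f(z,z'):=z^\alpha z'^{\,1-\alpha}-z^{1-\alpha}z'^{\,\alpha}$, and subtract the identity for $1-\alpha$ from that for $\alpha$. Since $B_\nu\le1$ and $\nu$ does not depend on the $\Delta_a$, condition (5) gives
$$2\tau\,\mathrm{err}_m(j)\le\big|\mathbb Ef(1+\mu,1-\mu)\big|+\mathbb E\big|\mathbb E_\Delta f(\langle\Phi_+\rangle,\langle\Phi_-\rangle)\big|+o(1),\tag{9}$$
where $\mathbb E_\Delta$ averages over the $\Delta_a$ only.

Approximate $f$ on $[0,2^{l-1}]^2$, within $\tau\epsilon/2$, by an antisymmetric polynomial. The first term of (9) becomes a fixed combination of odd moments of $\mu$. For the second term, expansion in $p+q$ replicas gives
$$\mathbb E_\Delta\langle\Phi_+\rangle^p\langle\Phi_-\rangle^q=\Big\langle\prod_a\sum_{\Theta\subseteq[p+q]}(-1)^{|\Theta\setminus[p]|}J_a^{|\Theta|}Q_\Theta^{\,r-1}\Big\rangle+O(1/n),$$
where $Q_\Theta$ is the overlap of the replicas in $\Theta$. Exchanging $\Phi_+$ and $\Phi_-$ changes only the summands with $|\Theta|$ odd, and these are bounded by (8). Hence
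$$2\tau\,\mathrm{err}_m(j)\le\tau\epsilon+c\,\eta^{1/r}+o(1),\qquad c=c(\epsilon,l,r,\alpha,\tau).$$
Choosing $\eta$ with $c\,\eta^{1/r}<\tau\epsilon$ completes the proof. ∎

To move a threshold, we need a lower bound on the bit error probability that stays fixed as the entropy per bit approaches zero. Let $\epsilon_0:=\gamma/12$, with $\gamma$ from Lemma 1.

**Lemma 6.** If $1\le j=j(N)\le m$ and $\mathrm{err}_m(j-1),\ \mathrm{err}_m(j)\le\epsilon_0$ along a sequence of $N$, then $G_{m+1}(j)=o(N)$ along it.

*Proof.* Let $X$ be uniform on $C(m+1,j)$. We first find a short list that contains $X$ with constant probability, and then raise this probability to $1-o(1)$.

*A short list.* For each variable node, choose one of its sockets at random. For all but $o(N)$ nodes, it lies in one of the first $m+1$ checks. Estimate the bit by the MAP rule that ignores this check. On $\mathcal E$, imposing one check at most doubles any probability, so the expected fraction of errors is at most $2\epsilon_0+o(1)$. With probability at least $2/3-o(1)$, the estimate is therefore within distance $\gamma N/2$ of $X$.

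By Lemma 1(iii), with high probability every ball of this radius contains $e^{o(N)}$ codewords. We can also try all values of $(U,X_U)$ with $|U|\le N^{2/3}$. So, with probability at least $2/3-o(1)$, $X$ lies in a list of size $e^{o(N)}$ determined by the graph and the original output $Y$. The set $U$ is not used again.

Fix $\delta>0$ and a prime $L>|\mathcal S|$. Cut the positions into blocks of length $L$, and let $Y^+$ consist of $Y$ and the first state of each block. Let $\mathcal B$ be the event that the posterior probability of the true word, given the graph and $Y^+$, is at least $e^{-\delta N}$. The listed words below this level have total posterior mass $o(1)$. Hence $\Pr(\mathcal B)\ge2/3-o(1)$.

*Labels.* Label each block by its inputs, its outputs, its first state and the first state of the next block. Label each check by the values of $X$ on its sockets. The posterior is proportional to the indicator of the code times a product of block weights determined by the labels.

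By Lemma 1(i), the law of the pair (bijection, $X$) is within $o(1)$ in total variation of the uniform law on pairs with $X\in C(m+1,j)$. We use the latter law. Given all labels, the graph then consists of two independent uniform bijections, one between the sockets carrying 0 and one between those carrying 1.

With high probability, all label counts are within $o(N)$ of deterministic values. For checks, apply Lemma 1(ii) with two given checks removed. It shows that their labels are asymptotically independent and uniform subject to parity, so Chebyshev's inequality applies. In particular, $|X|=N/2+o(N)$. Since $X$ is exchangeable, it can be coupled with a uniform word so that they differ in $o(N)$ places. The claim for blocks follows from the ergodic theorem, because the $L$-step state chain is irreducible. Call a labelling with such counts *typical*.

*Raising the probability.* Fix a typical labelling $\lambda_0$ with $\Pr(\mathcal B\mid\lambda_0)\ge1/2$. For any typical labelling $\lambda$, all but $o(N)$ of its blocks and imposed checks can be paired with equally labelled ones of $\lambda_0$. The two random graphs can be coupled to agree under this pairing on all but $o(N)$ edges. This is because a uniform bijection can be extended by one socket on each side by changing at most two edges. By Azuma's inequality for random permutations, the graph for $\lambda_0$ is, with high probability, within $N^{2/3}$ edges of one for which $\mathcal B$ holds.

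Thus, with high probability, our instance agrees with an instance in $\mathcal B$ outside $o(N)$ blocks, checks and edges. Let $\Gamma$ consist of the last block, the unpaired blocks, and the blocks adjacent in either instance to a check that is unpaired or has different neighbors. After conditioning on the true values in $\Gamma$, the two posteriors coincide. Such conditioning can only increase the probability of the true word. Hence its posterior probability given $Y^+$ and $X_\Gamma$ is at least $e^{-\delta N}$.

There are $e^{o(N)}$ choices of $(\Gamma,X_\Gamma)$ and at most $|\mathcal S|^{N/L+1}$ choices of the revealed states. Each choice leaves at most $e^{\delta N}$ words of such posterior probability. So $X$ lies with high probability in a list of the resulting size, determined by the graph and $Y$. Fano's inequality for lists gives
$$G_{m+1}(j)\le\big(\delta+L^{-1}\log|\mathcal S|\big)N+o(N).$$
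Let $\delta\to0$ and $L\to\infty$. ∎

**Theorem 7.** Let $r$ be even and $3\le l<r$. There is $c=c(l,r,\alpha,\tau)>0$ such that, on every $(\alpha,\tau)$-skewed finite-state Markov channel and for all admissible $j\le j'$,
$$F(j)\le\max\{0,\ F(j')-c\,(j'-j)\}+o(N).$$

*Proof.* Fix $\zeta>0$ and suppose that $F(j)\ge\zeta N$. By (6) and Lemma 3, $G_{m+1}(t)\ge\zeta N/2$ for $j\le t\le m$ and large $N$. By Lemma 6, for large $N$ and all these $t\ge1$, one of $\mathrm{err}_m(t-1)$ and $\mathrm{err}_m(t)$ exceeds $\epsilon_0$. So Lemma 5, with $\epsilon=\epsilon_0$, applies at $(j'-j)/2-o(N)$ or more indices between $j$ and $j'$. Summing its conclusion, and using Lemma 3 and (6) for both $m$ and $m-l+1$, we obtain
$$\eta\,(j'-j)/2\le(l+1)\big(F(j')-F(j)\big)+o(N).$$
The constant $c=\eta/(2l+2)$ does not depend on $\zeta$, which is arbitrary. ∎

Let $W_t$, $t\in[0,1]$, be a continuous family of channels with fixed alphabets and a fixed state chain. For $\theta\in[0,1]$, take admissible $j=\theta M+O(1)$. Define the MAP threshold $t^*(\theta)$ as the supremum of $t$ such that $F(j)=o(N)$ for all parameters in $[0,t]$. The linear code is $\theta=0$, and the random coset is $\theta=1/2$.

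**Corollary 8.** Let $r$ be even, $3\le l<r$ and $\theta<\theta'$. If $0<t^*(\theta')<1$ and $W_{t^*(\theta')}$ is skewed, then $t^*(\theta)>t^*(\theta')$.

*Proof.* Couple two channels so that each output differs with probability at most $\delta\le1/2$. Their values of $F/N$ then differ by at most $h(\delta)+\delta\log|\mathcal Y|$. Hence $\limsup_N F/N$ at $\theta'$ is continuous in $t$ and vanishes on $[0,t^*(\theta')]$. By monotonicity, it also vanishes at $\theta$ on this interval. Slightly above $t^*(\theta')$, condition (5) holds with the same $\alpha$ and with $\tau/2$. So Theorem 7 applies with a fixed $c$, and gives $F=o(N)$ at $\theta$ on a larger interval. ∎

## 4 Explicit calculation

Consider first the Z-channel, which turns 1 into 0 with probability $p$. It is skewed for $0<p<1$. For even $r>l\ge3$, its MAP thresholds are positive by Lemma 6, and less than 1 because the rate is positive. By Corollary 8, the threshold is strictly decreasing in $\theta$ on all of $[0,1]$.

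At the other extreme is the dicode erasure channel [11], the example treated in [4]. Its output is $X_i-X_{i-1}$ or an erasure, and we take the initial state to be known. The posterior is uniform on an affine subspace, so $u\in\{0,\pm1\}$ in (3), and $u^k=u$ for odd $k$. By (2) and (4), $\Omega_m=o(1)$. Equation (6) still holds, by erasing the two outputs that involve an isolated node. Hence, for all $2\le l<r$, all admissible syndromes have the same expected conditional entropy up to $o(N)$. On this channel, the linear ensemble of [4] and the coset ensemble of [1] have the same MAP threshold.

Finally, we compute the effect for either parity of $r$ when most outputs are erased. Let $W$ be a memoryless channel, let $\mu$ be the posterior mean of $(-1)^X$ under uniform input, and let $q_k:=\mathbb E\mu^k$. Let $W^\delta$ act as $W$ with probability $\delta$ and output an erasure otherwise.

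**Theorem 9.** Let $3\le l<r$. On $W^\delta$, for small fixed $\delta$ and admissible $j,j'$,
$$F(j')-F(j)=2(j'-j)\,\delta^r\sum_{k=3,5,\dots}\frac{q_k^r}{k(k-1)}+O(\delta^{2r-2}N)+o(N).$$

*Proof.* We use the following result for regular ensembles on the binary erasure channel [12], [13, Ch. 3]. For erasure probability $\epsilon$ above the MAP threshold, the expected conditional entropy per symbol, in bits, tends to
$$1-\frac lr-\int_\epsilon^1y(z)^l\,dz,$$
where $y(z)$ is the largest solution in $[0,1]$ of $y=1-(1-zy^{l-1})^{r-1}$. Here $y(1-\delta)=1-\delta^{r-1}+O(\delta^{2r-3})$.

Let $U$ now denote the unerased positions. The law $P$ of $X_U$ is uniform on an affine subspace. By the quoted result, its expected codimension is $M\delta^r+O(\delta^{2r-2}N)+o(N)$.

Call a check *exposed* if its neighbors are distinct, lie in $U$, and meet no other check whose neighbors all lie in $U$. This has probability $\delta^r+O(\delta^{2r-1})+o(1)$. Let $P'$ be the uniform law on $\mathbb F_2^U$ subject only to the exposed checks. It is a product over clusters, namely the exposed checks and the remaining single bits. The law $P$ is $P'$ conditioned on $d$ further independent affine constraints, where $\mathbb Ed=O(\delta^{2r-2}N)+o(N)$.

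The mutual information under $P$ is
$$\mathbb E_P\,D\big(W^{\otimes U}(\cdot\mid X_U)\,\|\,P'_Y\big)-D(P_Y\|P'_Y).$$
The last divergence is at most $d\log2$. The first term is a sum over clusters of means of functions bounded by $r\log2$. The marginals of $P$ and $P'$ differ on at most $d$ clusters, since each such cluster supplies an independent extra constraint. So replacing $P$ by $P'$ changes the mutual information by $O(d)$.

Under $P'$, apply (3) with $C=\mathbb F_2^r$ to an exposed check. Here $u=\mu_1\cdots\mu_r$. The last term of (3) vanishes, because $g_C$ is a sum of functions of single bits. Changing the syndrome bit from 0 to 1 therefore lowers the mutual information by $2\sum_{k=3,5,\dots}q_k^r/(k(k-1))$. On $\mathcal E$, the size of the code does not depend on the admissible syndrome. Summing over the exposed checks between $j$ and $j'$ gives the claim. ∎

For the Z-channel with $0<p<1$ and odd $k\ge3$,
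$$q_k=-\frac{1-p}2\left[1-\Big(\frac{1-p}{1+p}\Big)^{k-1}\right]<0.$$
For odd $r>l\ge3$ and small $\delta$, the linear code on $W^\delta$ is therefore strictly worse than a random coset. Thus the assumption that $r$ is even cannot be dropped from Theorem 4.
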